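# The Price of an Effective Sample: Near-Tight Communication Bounds for Distributed Monte Carlo on Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Markov chain Monte Carlo (MCMC) algorithms are usually analysed through the communication needed for one draw. Inference requires many draws, and a long run might become cheaper by adapting, learning a preconditioner or reusing past messages. We show that, in the worst case, it cannot do so by more than logarithmic factors before the workers have sent of order $d^2$ bits.

We consider centred Gaussian posteriors on $\mathbb R^d$ split among at least two workers, with a condition number $\kappa$ between a large constant and $(d/\log d)^2$. Suppose that a protocol estimates every such posterior covariance with relative Frobenius bias at most a fixed $\beta<1$, and with total variance at most that of $N$ independent draws. Then it must send $\Omega(d\min\{N\sqrt\kappa,d\})$ bits on some instance. The same bound holds for producing $N$ approximately independent draws. Rounds and local computation are unrestricted. For a fixed number of workers and fixed $\beta\in(0,1)$, both bounds are attained up to logarithmic factors. The proof rests on a moment inequality for the minors of a random unitary matrix.

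## 1 Introduction

When a dataset is stored on several machines, the cost of Bayesian inference is often dominated by communication. We consider $b$ workers connected to a master node, and a posterior

$$\pi(\theta)\propto\prod_{i=1}^b e^{-U_i(\theta)},\qquad\theta\in\mathbb R^d,\tag{1}$$

where only worker $i$ knows $U_i$. For smooth and strongly convex potentials, Plassier, Vono, Durmus and Moulines (2021) proved that their algorithm DG-LMC reaches Wasserstein accuracy $\varepsilon$ in $\tilde O(d^2/\varepsilon^2)$ rounds. Later samplers need fewer rounds; see for instance Liang et al. (2026).

These guarantees concern one draw. A practitioner runs the chain for much longer and averages its output, so the relevant quantity is the communication per *effective sample*. This could be far smaller than the cost of the first draw. All draws come from the same posterior, and what the master has learnt can be reused. For a Gaussian posterior, further draws are even free once the master knows the precision matrix. A lower bound for one draw therefore does not determine the cost of a long run.

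This paper determines that cost, up to logarithmic factors, for Gaussian posteriors and a fixed number of workers. Our contributions are the following. (1) In Section 2 we describe a model that covers all finite-bit master/worker algorithms, and a notion of effective sample size that applies to arbitrary estimators. (2) In Section 3 we prove that effective sample size $N$ costs $\Omega(d\min\{N\sqrt\kappa,d\})$ bits when $\kappa$ is larger than a constant and at most $(d/\log d)^2$. We prove similar bounds for $N$ draws and for the principal components of the posterior, and we match the first two bounds up to logarithms. (3) In Section 4 we compare these results with earlier lower bounds. Complete proofs are given in the Appendix.

**Notations and conventions.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|M|^2=M^*M$ for a matrix $M$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$, and $W_2$ is the Wasserstein distance of order 2. The unitary group $\mathrm U(n)$ carries its Haar probability measure. We assume $d\ge2$ throughout.

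## 2 Protocols and effective sample size

We work under the following assumption.

**H1.** There are $b\ge2$ workers, and $U_i(\theta)=\theta^\top H_i\theta/2$ with $I/b\preceq H_i\preceq\kappa I/b$.

Then $\pi=\mathrm N(0,\Sigma)$ with $\Sigma=(\sum_iH_i)^{-1}$ and $I/\kappa\preceq\Sigma\preceq I$. The mode is known, so no optimisation problem has to be solved. These targets satisfy all the assumptions of Plassier et al. (2021). Our lower bounds hold for any class of posteriors that contains them.

A *protocol* proceeds one bit at a time. A shared random seed and the bits sent so far determine whether it stops and, if not, which worker speaks. That worker sends a bit depending measurably on its potential, the previous bits and the seed. Private randomness may be included in the seed. The master relays all bits for free, and its output is a function of the bits and the seed. The *cost* is the expected total number of bits sent by the workers, maximised over the instances satisfying H1.

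The empirical second moment of $N$ independent draws from $\pi$ has total variance $v(\Sigma)/N$, where

$$v(\Sigma)=\sum_{j,k}\operatorname{Var}_\pi(\theta_j\theta_k)=(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2 .$$

We say that a protocol with symmetric matrix output $\hat\Sigma$ has *bias at most $\beta$ and effective sample size at least $N$* if, on every instance,

$$\|\mathbb E\hat\Sigma-\Sigma\|_F\le\beta\|\Sigma\|_F,\qquad\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2\le v(\Sigma)/N.\tag{2}$$

The estimator need not be an ergodic average. It may use weights, control variates or a parametric fit. The value $\beta=1$ is achieved by $\hat\Sigma=0$, and we shall allow any $\beta<1$.

All our lower bounds use one family of instances, indexed by $K\ge1$. Let $n=\lfloor d/4\rfloor$ and identify the first $4n$ coordinates of $\theta$ with $(x,y)\in\mathbb C^n\times\mathbb C^n$. Let $V_1,V_2$ be independent and Haar distributed on $\mathrm U(n)$. The total potential is

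$$\sum_{i=1}^bU_i(\theta)=\frac12\|\theta\|^2+\frac{K^2}2\|y-V_1x\|^2+\frac{K^2}2\|x-V_2y\|^2.\tag{3}$$

The first term is shared equally by all workers. The second is shared equally by one group of $\lfloor b/2\rfloor$ workers, and the third by a disjoint group of the same size. Since $\lfloor b/2\rfloor\ge b/3$, H1 holds whenever $1+6K^2\le\kappa$. We set

$$W=V_2V_1,\qquad\mathcal W=\begin{pmatrix}0&V_2\\V_1&0\end{pmatrix},\qquad R=n/K.$$

On $\mathbb C^{2n}$ the covariance is $\Sigma=(I+K^2|I-\mathcal W|^2)^{-1}$. On the remaining coordinates, of which there are at most three, it is the identity.

## 3 Detailed analysis of the communication cost

### 3.1 Non-Asymptotic Bounds

Our main result is the following.

**Theorem 1.** *For every $\beta\in[0,1)$ there exist $c,\kappa_0>0$, depending only on $\beta$, with the following property. Assume H1 with $\kappa_0\le\kappa\le(d/\log d)^2$, and let $N\ge1$. Every protocol satisfying (2) has cost at least*
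$$c\,d\min\{N\sqrt\kappa,\ d\}.$$

The same price applies to draws, under either of two weak accuracy requirements.

**Theorem 2.** *The conclusion of Theorem 1 also holds, under the same conditions on $\beta$, $\kappa$ and $d$, for protocols that output $N$ vectors whose joint law $\nu$ satisfies, on every instance,*
$$\mathrm{TV}(\nu,\pi^{\otimes N})\le\beta\qquad\text{or}\qquad W_2^2(\nu,\pi^{\otimes N})\le\beta^2N\operatorname{tr}\Sigma.\tag{4}$$

At $\beta=1$, both requirements are met by outputting zeros. Since the class H1 grows with $\kappa$, Theorems 1 and 2 also give the lower bound $c\,d^2\min\{1,N/\log d\}$ when $d$ is large and $\kappa>(d/\log d)^2$.

The obstruction lies in locating the directions of large posterior variance.

**Theorem 3.** *For every $\delta\in(0,1)$ there exist $c,A>0$ with the following property. Assume H1 with $\kappa\ge A$, and let $A\log\kappa\le r\le d/A$. Suppose that a protocol outputs an orthogonal projection $\Pi$ of rank $r$ such that, on every instance,*
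$$\mathbb E\operatorname{tr}(\Pi\Sigma)\ge\delta\sum_{j\le r}\lambda_j(\Sigma).$$
*Then its cost is at least $c\,d\min\{r\sqrt\kappa,d\}$.*

Two standard methods nearly attain Theorems 1 and 2. One generates each draw separately by a Chebyshev iteration. The other sends the matrices $H_i$ to the master.

**Proposition 4.** *Assume H1, and let $\beta\in(0,1)$ and $N\in\mathbb N^*$. Requirement (2), and both requirements in (4), can be met with*
$$O\big(d\min\{N\sqrt\kappa,d\}\log^2(2bdN\kappa/\beta)\big)$$
*bits per worker.*

**Table 1.** Worst-case cost of effective sample size $N$ under H1, up to logarithmic factors, for fixed $b$, fixed $\beta\in(0,1)$ and $\kappa\ge\kappa_0$.

| Regime | Total bits | Bits per effective sample | Attained by |
|---|---|---|---|
| $N\le d/\sqrt\kappa$ | $Nd\sqrt\kappa$ | $d\sqrt\kappa$ | independent runs |
| $N\ge d/\sqrt\kappa$ | $d^2$ | $d^2/N$ | sending the $H_i$ |

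### 3.2 Main Steps of the Proof

The first step is an inequality on the unitary group. Let $\tau_{j,l}$ be the irreducible unitary representation of $\mathrm U(n)$ with highest weight $(1^j,0^{n-j-l},(-1)^l)$. Its matrix coefficients are combinations of products of a minor of order $j$ with the conjugate of a minor of order $l$. From now on,
$$p=\lfloor n/400\rfloor,\qquad J=\lfloor n/40\rfloor.$$

**Proposition 5.** *There is a universal $n_0$ such that, for $n\ge n_0$, $0\le j,l\le J$, every operator $Z$ on the space of $\tau_{j,l}$ and a Haar matrix $V$,*
$$\big(\mathbb E|\operatorname{tr}(Z\tau_{j,l}(V))|^{2p}\big)^{1/(2p)}\le(3/4)^{(j+l)/2}\|Z\|_F .$$

The bound decays geometrically in the degree, although the order of the moment is proportional to $n$. This is what makes each degree of a polynomial cost about $n$ bits. We apply it to the characteristic polynomial of $W(I-XX^*)$, where $X$ is the output of a protocol. If $X$ spans $r$ directions that $W$ moves by about $\eta$, the mean square of this polynomial has a peak of width $O(\eta)$ and of relative height $e^{\Omega(r)}$. Such a peak requires frequencies of order $r/\eta$.

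**Proposition 6.** *There is a universal $C_\star$ with the following property. Let $0<\eta\le1/C_\star$ and $\log(1/\eta)\le r\le n\eta/C_\star$. Consider a protocol for the instances (3) that always sends at most $B$ bits, and either aborts or outputs $X\in\mathbb C^{n\times r}$ with*
$$X^*X=I_r,\qquad\|(W-I)X\|_F^2\le r\eta^2.$$
*If it does not abort with probability at least $e^{-r}$ over $V_1,V_2$ and the seed, then $B\ge nr/(C_\star\eta)$.*

Proposition 6 requires every output to be accurate. Monte Carlo output only overlaps with the high-variance directions, and only with constant probability. We close this gap with a quantised filter whose cost is a small fraction of the lower bound, and whose result the workers can certify.

**Proposition 7.** *For every $\delta\in(0,1)$ there exist $c,A>0$ with the following property. Let $K\ge A$ and $A\log K\le r\le R/\delta$. Suppose that a protocol for the instances (3) outputs an orthogonal projection $\Pi$ on $\mathbb R^d$ of rank at most $r$, with $\mathbb E\operatorname{tr}(\Pi\Sigma)\ge\delta r$. Then it sends at least $c\,nrK$ bits in expectation. Both expectations are over $V_1,V_2$ and the seed.*

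Theorems 1 and 2 follow by repetition. About $\max\{1,R/N\}$ runs of a protocol with effective sample size $N$ yield a subspace of dimension $r\asymp R$ as in Proposition 7. Together they must therefore cost $\Omega(n^2)$ bits.

### 3.3 Consequences for Practitioners

Consider a sampler such as DG-LMC, in which each worker sends $d$ words of $w$ bits per iteration. Under the conditions of Theorem 1, and as long as $Tbw<cd$, a guarantee of the form (2) after $T$ iterations forces
$$N\le\frac{Tbw}{c\sqrt\kappa}.$$
This holds for every choice of tolerance, step-size and number of local steps. It also holds after any adaptation or post-processing whose communication is counted.

For a fixed number of workers, Table 1 gives a simple worst-case rule. When fewer than $d/\sqrt\kappa$ effective samples are needed, independent runs are nearly optimal. When more are needed, it is nearly optimal to send the sufficient statistics at the outset.

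## 4 Related work

### 4.1 Existing lower bounds

Tsitsiklis and Luo (1987) initiated the study of the bits needed for distributed convex optimisation. Alistarh and Korhonen (2021) treated randomised protocols with many machines. Their bound is nearly linear in $d$, and they note that their method gains nothing from a large condition number. Vempala, Wang and Woodruff (2020) proved bounds quadratic in $d$ for exact solutions of integer linear systems; see also Ghadiri et al. (2024). Dagan, Kur and Shamir (2019) proved a quadratic memory bound for finding an approximate null vector in one pass over a stream. Arjevani and Shamir (2015) obtained the factor $\sqrt\kappa$ for the number of rounds of optimisation methods with restricted local updates.

In the oracle model, Chewi et al. (2023) showed that one Gaussian draw requires $\Omega(\min\{\sqrt\kappa,d\})$ queries. Zhou and Suzuki (2026) sharpened this result. Dogariu (2026) studied parallel queries, and also uses potentials that couple two blocks through a hidden rotation. The closest result to Theorem 3 is that of Simchowitz, El Alaoui and Recht (2018): in sufficiently high dimension, a leading eigenspace of rank $r$ requires $\Omega(r\log d/\sqrt{\mathrm{gap}})$ matrix-vector products.

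### 4.2 Comparison with the present results

Query lower bounds do not imply ours, because a worker may send any function of its whole matrix. Counting arguments do not produce the factor $\sqrt\kappa$, since $N$ draws can be described to constant relative accuracy with $O(Nd)$ bits. Direct-sum theorems concern independent inputs, whereas all draws here share one input. We know of no earlier communication lower bound for sampling that grows as the product of $N$ and $\sqrt\kappa$.

The proof uses several established ideas. The decomposition of a protocol into rectangles is classical (Kushilevitz and Nisan, 1997). Bounding the Fourier coefficients of a large set by a moment inequality goes back to Kahn, Kalai and Linial (1988). Continuous versions appear in Klartag and Regev (2011) and Ellis et al. (2024). Razborov (2003) approximated acceptance probabilities of protocols by low-degree polynomials. Klauck, Špalek and de Wolf (2007) combined this with Chebyshev's extremal inequality to obtain direct-product theorems, and Proposition 6 follows their pattern. Our quantiser is the randomised rounding with Elias coding used by Alistarh et al. (2017). What we add is Proposition 5, the use of $\det(I-zW(I-XX^*))$ as a test function, and the reduction from effective sample size.

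## 5 Conclusion

For ill-conditioned Gaussian posteriors and a fixed number of workers, an effective sample costs about $d\sqrt\kappa$ bits in the worst case, until the total reaches about $d^2$. Several questions remain open. We do not determine the logarithmic factors or the dependence on $b$, and our constants are far from optimal. The upper bound is proved only for Gaussian targets. The hard instances have dissimilar shards, so statistical similarity between workers may reduce the cost. Finally, (2) aggregates all second moments, and we prove no comparable bound for a single prescribed functional.

# APPENDIX

**Notations and conventions.** For a partition $\lambda$, we denote by $\lambda'$ its conjugate and by $s_\lambda$ its Schur polynomial. We write $\Lambda^j$ for the $j$-th exterior power. We use the following facts from Fulton and Harris (1991) and Macdonald (1995, Chapter I).

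- **(F1) Schur orthogonality.** For inequivalent irreducible unitary representations $\tau_\mu$ of dimensions $d_\mu$, one has $\mathbb E|\sum_\mu\operatorname{tr}(Z_\mu\tau_\mu(V))|^2=\sum_\mu\|Z_\mu\|_F^2/d_\mu$.
- **(F2) Dimensions.** The representation of $\mathrm U(n)$ with highest weight $\mu$ has dimension $d_\mu=\prod_{i<k}(\mu_i-\mu_k+k-i)/(k-i)$. For a partition $\lambda$ this equals $s_\lambda(1^n)=\prod_{(i,k)\in\lambda}(n+k-i)/h(i,k)$, where $h(i,k)$ is the hook length of the box in row $i$ and column $k$.
- **(F3) Multiplicities.** The constituents of $(\Lambda^j\mathbb C^q)^{\otimes p}$ are indexed by partitions $\lambda$ of $jp$ with at most $q$ rows and $p$ columns. The multiplicity of $\lambda$ is the Kostka number $K_{\lambda',(j^p)}$, which is at most $s_{\lambda'}(1^p)$.
- **(F4) Pieri's rule.** If $j+l\le n$, then $\Lambda^j\mathbb C^n\otimes\overline{\Lambda^l\mathbb C^n}\cong\bigoplus_{t=0}^{\min(j,l)}\tau_{j-t,l-t}$.

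## S1 Proof of Proposition 5

Let $q=\lfloor n/4\rfloor$. Realise $\tau=\tau_{j,l}$ on the subspace $\mathcal V$ of $\Lambda^j\mathbb C^n\otimes\overline{\Lambda^l\mathbb C^n}$ generated by the highest weight vector
$$(e_1\wedge\dots\wedge e_j)\otimes\overline{e_{n-l+1}\wedge\dots\wedge e_n}.$$
Let $F$ and $F'$ be the spans of the first $q$ and the last $q$ basis vectors, and put $\mathcal L=\Lambda^jF\otimes\overline{\Lambda^lF'}$. This space is irreducible under the subgroup $G_0=\mathrm U(q)\times\mathrm U(n-2q)\times\mathrm U(q)$, and it contains the vector above. Hence $\mathcal L\subset\mathcal V$, and

$$\frac{\dim\mathcal V}{\dim\mathcal L}\le\frac{\binom nj\binom nl}{\binom qj\binom ql}\le\Big(\frac n{q-J}\Big)^{j+l}.\tag{S1}$$

**The representation generated by $\mathcal L^{\otimes p}$.** The strictly block upper triangular elements of $\mathfrak{gl}_n$ annihilate $\mathcal L$, and therefore $\mathcal L^{\otimes p}$. Thus every $G_0$-highest weight vector in $\mathcal L^{\otimes p}$ is also a $\mathrm U(n)$-highest weight vector.

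Let $\mathcal H\subset\mathcal V^{\otimes p}$ be the $\mathrm U(n)$-module generated by $\mathcal L^{\otimes p}$. It is generated by these vectors. By (F3), its constituents have highest weights
$$\mu=(\lambda_1,\dots,\lambda_q,0,\dots,0,-\nu_q,\dots,-\nu_1),\qquad|\lambda|=jp,\quad|\nu|=lp,$$
and multiplicities $m_\mu\le s_{\lambda'}(1^p)s_{\nu'}(1^p)$.

In the product for $d_\mu$, the pairs within $\{1,\dots,n-q\}$ contribute $s_\lambda(1^{n-q})$, and the pairs within $\{q+1,\dots,n\}$ contribute $s_\nu(1^{n-q})$. Pairs lying in both sets contribute 1, and every other factor is at least 1. Hence $d_\mu\ge s_\lambda(1^{n-q})s_\nu(1^{n-q})$.

Conjugate partitions have the same hook lengths, so
$$\frac{s_{\lambda'}(1^p)}{s_\lambda(1^{n-q})}=\prod_{(i,k)\in\lambda}\frac{p+i-k}{n-q+k-i}\le\prod_{(i,k)\in\lambda}\frac{p+i-1}{n-q+1-i}.$$
The last factor increases with $i$. Its geometric mean along a column of $\lambda$ is therefore at most its geometric mean over $1\le i\le q$, which is
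$$\vartheta=\Big[\binom{p+q-1}q\Big/\binom{n-q}q\Big]^{1/q}.$$
The same holds for $\nu$, and we obtain $m_\mu/d_\mu\le\vartheta^{(j+l)p}$.

**Operators with range in $\mathcal L$.** Write $f_Z(V)=\operatorname{tr}(Z\tau(V))$, and suppose that $Z$ has range in $\mathcal L$. Then $Z^{\otimes p}$ has range in $\mathcal H$. Decompose $\mathcal H$ orthogonally into irreducibles, and let $Z_{\mu,i}$, $i\le m_\mu$, be the corresponding diagonal blocks of $Z^{\otimes p}$. Then $f_Z^p=\sum_{\mu,i}\operatorname{tr}(Z_{\mu,i}\tau_\mu)$. By (F1) and the Cauchy–Schwarz inequality,

$$\mathbb E|f_Z|^{2p}=\sum_\mu\frac1{d_\mu}\Big\|\sum_iZ_{\mu,i}\Big\|_F^2\le\vartheta^{(j+l)p}\|Z\|_F^{2p}.\tag{S2}$$

Haar measure is invariant under conjugation. So (S2) also holds if $Z$ has range in $\tau(g)\mathcal L$ for some $g\in\mathrm U(n)$.

**General operators.** Let $P_g$ be the orthogonal projection onto $\tau(g)\mathcal L$, and let $\alpha=\dim\mathcal L/\dim\mathcal V$. For Haar distributed $g$, Schur's lemma gives $\mathbb E_gP_g=\alpha I$. Hence $Z=\alpha^{-1}\mathbb E_g[P_gZ]$ and $\mathbb E_g\|P_gZ\|_F^2=\alpha\|Z\|_F^2$. Minkowski's inequality, (S2) and (S1) give
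$$\|f_Z\|_{L^{2p}}\le\alpha^{-1/2}\vartheta^{(j+l)/2}\|Z\|_F\le\Big(\frac{n\vartheta}{q-J}\Big)^{(j+l)/2}\|Z\|_F.$$
By Stirling's formula, as $n\to\infty$,
$$\frac{n\vartheta}{q-J}\longrightarrow\frac{40}9\cdot\frac{101^{1.01}}{100}\cdot\frac4{27}<0.7 .$$
The ratio is thus at most $3/4$ for large $n$. ∎

## S2 Proof of Proposition 6

### S2.1 Technical lemma

**Lemma S1.** *Let $n\ge n_0$. Consider a protocol for the instances (3) that always sends at most $B$ bits, and outputs $\chi\in\{0,1\}$ and $Q\in\mathbb C^{n\times n}$ with $\|Q\|\le1$. Put $a_j=\operatorname{tr}\Lambda^j(WQ)$. Then, for $0\le j,l\le J$,*
$$|\mathbb E[\chi a_j\bar a_l]|\le3\cdot2^{B/(2p)}(3/4)^{|j-l|}.$$

*Proof.* Let $\sigma(M)=\Lambda^jM\otimes\overline{\Lambda^lM}$. Then $a_j\bar a_l=\operatorname{tr}(\sigma(V_2)\sigma(V_1)\sigma(Q))$ and $\|\sigma(Q)\|\le1$.

Let $E\subset\mathrm U(n)$ have Haar measure $|E|$. By duality, Hölder's inequality and Proposition 5,
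$$\Big\|\int_E\tau_{j-t,l-t}\Big\|_F\le|E|^{1-1/(2p)}(3/4)^{(j+l-2t)/2}.$$
Summing the squares over $t$ and using (F4), we get
$$\Big\|\int_E\sigma\Big\|_F^2\le3|E|^{2-1/p}(3/4)^{|j-l|}.$$

Fix the seed. Given the preceding bits, each bit depends on at most one of $V_1,V_2$. The transcripts therefore partition $\mathrm U(n)^2$ into at most $2^B$ rectangles $E_1\times E_2$, on each of which $\chi$ and $Q$ are constant. The contribution of one rectangle has modulus at most
$$\Big\|\int_{E_2}\sigma\Big\|_F\Big\|\int_{E_1}\sigma\Big\|_F\le3(3/4)^{|j-l|}(|E_1||E_2|)^{1-1/(2p)}.$$
The numbers $|E_1||E_2|$ sum to 1, so by Hölder's inequality their powers sum to at most $2^{B/(2p)}$. It remains to average over the seed. ∎

### S2.2 Proof of Proposition 6

We take $C_\star$ large. In particular $r\ge2$, $n\ge n_0$ and $\eta\le1/700$. Let $\chi$ indicate that the protocol does not abort. Put $Q=I-XX^*$ if $\chi=1$, and $Q=0$ otherwise. Set $\rho=1-\eta$ and
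$$F(z)=\eta^r\chi\det(I-zWQ)=\eta^r\chi\sum_j(-z)^ja_j.$$
For $|z|<1$ and $\chi=1$, the identity $\det(I+MM')=\det(I+M'M)$ gives

$$F(z)=\eta^r\det(I-zW)\det Y(z),\qquad Y(z)=X^*(I-zW)^{-1}X.\tag{S3}$$

The matrix $W$ is Haar distributed. Up to sign, the Taylor coefficients of $\det(I-zW)$ and of its inverse are the characters of the exterior and symmetric powers. By (F1),

$$\mathbb E|\det(I-zW)|^{\pm2}\le(1-|z|^2)^{-1}.\tag{S4}$$

Below, $\|\cdot\|_2$ is the $L^2$ norm over the instance and the seed.

**Upper bound on $F$.** We have
$$(1-z)(I-zW)^{-1}X=X+z(I-zW)^{-1}(W-I)X.$$
For $|z|\le1-\eta/2$, this gives $\|Y(z)\|_F\le3\sqrt r/|1-z|$. The arithmetic-geometric mean inequality then gives $|\det Y(z)|\le(3/|1-z|)^r$. Since $(1-|z|^2)^{-1}\le2/\eta\le2e^r\le4^r$, we obtain

$$\|F(z)\|_2\le\big(6\eta/|1-z|\big)^r,\qquad|z|\le1-\eta/2.\tag{S5}$$

**Lower bound on $F(\rho)$.** For $|w|=1$, we have $\operatorname{Re}(1-\rho w)^{-1}\ge\eta/(\eta^2+|1-w|^2)$. With $D=\eta^2I+|I-W|^2$, the Hermitian part of $Y(\rho)$ therefore satisfies
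$$\operatorname{Re}Y(\rho)\succeq\eta X^*D^{-1}X\succeq\eta(X^*DX)^{-1}.$$
Since $\operatorname{tr}(X^*DX)\le2r\eta^2$, we have $\det(X^*DX)\le(2\eta^2)^r$.

A matrix $Y$ with positive definite Hermitian part satisfies $|\det Y|\ge\det\operatorname{Re}Y$, because $|\det(I+\mathrm iS)|\ge1$ for Hermitian $S$. Thus $|\det Y(\rho)|\ge(2\eta)^{-r}$. By the Cauchy–Schwarz inequality and (S4),
$$\mathbb E[\chi|\det(I-\rho W)|^2]\ge(\mathbb E\chi)^2(1-\rho^2)\ge e^{-3r}.$$
Since $4e^3<81$, (S3) gives

$$\|F(\rho)\|_2\ge9^{-r}.\tag{S6}$$

**Truncation.** By (S5) and Cauchy's formula on $|z|=1-\eta/2$, the $j$-th coefficient of $F$ has $L^2$ norm at most $12^r(1-\eta/2)^{-j}$. Let $F_J$ consist of the terms of degree at most $J$. Since $\rho\le(1-\eta/2)^2$, we have on $|z|=\rho$
$$\|F(z)-F_J(z)\|_2\le12^r\,\frac2\eta\,e^{-(J+1)\eta/2}\le48^re^{-C_\star r/80}\le100^{-r}.$$
Put $G(t)=\mathbb E|F_J(\rho e^{\mathrm it})|^2$. By (S5) and (S6),

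$$G(0)\ge100^{-r},\qquad G(t)\le4\cdot100^{-2r}\quad\text{if }|1-e^{\mathrm it}|\ge700\eta.\tag{S7}$$

**Polynomial approximation.** We have
$$G(t)=\eta^{2r}\sum_{j,l\le J}(-\rho)^{j+l}e^{\mathrm i(j-l)t}\,\mathbb E[\chi a_j\bar a_l].$$
Let $k=\lfloor r/(1050\eta)\rfloor$, and let $G_k$ consist of the terms with $|j-l|\le k$. Since $\eta^{2r}\sum_{j,l}\rho^{j+l}\le1$, Lemma S1 gives
$$\sup_t|G(t)-G_k(t)|\le\Delta:=3\cdot2^{B/(2p)}(3/4)^{r/(1050\eta)}.$$

The even part of $G_k$ is a real polynomial $P$ of degree at most $k$ in $u=\sin^2(t/2)$. Put $u_0=(350\eta)^2$. By (S7), $P(0)\ge100^{-r}-\Delta$, and $|P|\le4\cdot100^{-2r}+\Delta$ on $[u_0,1]$. Chebyshev's extremal inequality gives
$$|P(0)|\le\Big(\frac{1+\sqrt{u_0}}{1-\sqrt{u_0}}\Big)^k\max_{[u_0,1]}|P|\le e^{r}\max_{[u_0,1]}|P|,$$
where we used $\log\frac{1+s}{1-s}\le3s$ for $s\le1/2$.

Since $4e^r100^{-2r}\le100^{-r}/2$, it follows that $\Delta\ge(100e)^{-r}/4$. Hence
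$$\frac{B\log2}{2p}\ge\frac{r\log(4/3)}{1050\eta}-r\log(100e)-\log12 .$$
For $\eta\le1/C_\star$ with $C_\star$ large, the right-hand side is at least half of its first term. As $p=\lfloor n/400\rfloor$, the result follows after enlarging $C_\star$. ∎

## S3 Proof of Proposition 7

### S3.1 Technical lemma

Call a quantity *public* if it is a function of the bits sent so far and the seed. For an integer $T\ge1$, define
$$\phi_T(w)=\frac1T\sum_{t=0}^{T-1}\Big(\frac{1+w}2\Big)^t.$$
For $|w|=1$ and $s=|1-w|$, we have

$$|\phi_T(w)|\le\min\{1,4/(Ts)\},\qquad|\phi_T(w)-1|\le Ts/4.\tag{S8}$$

**Lemma S2.** *Let $m\ge2$, and let $\Theta\in\mathbb C^{2n\times r}$ be public with $\mathbb E\|\Theta\|_F^2\le2r$. With $O(nrT\log m)$ further bits in expectation, the workers can make public a matrix $\phi_T(\mathcal W)\Theta+\Xi$. Here $\Xi$ is centred given the instance and all earlier steps, and*
$$\mathbb E\|\Xi\|_F^2\le\frac rm,\qquad\mathbb E\|(\mathcal W-I)\Xi\|_F^2\le\frac{16r}{mT^2}.$$

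*Proof.* Put $M=(I+\mathcal W)/2$, $h=(nmT)^{-1/2}$ and $\Theta_0=\Theta$. Given the public matrix $\Theta_t$, one block of $\Delta_t=(\mathcal W-I)\Theta_t/2$ depends only on $V_1$, and the other only on $V_2$. One worker from each group computes its block. It rounds every real coordinate, independently and without bias, to one of the two neighbouring points of $h\mathbb Z$, and sends the result.

Let $\xi_t$ be the rounding error, and set
$$\Theta_{t+1}=\Theta_t+\Delta_t+\xi_t=M\Theta_t+\xi_t.$$
The $\xi_t$ are martingale differences. There are $4nr$ real coordinates, so $\mathbb E\|\xi_t\|_F^2\le nrh^2=r/(mT)$.

The output is $T^{-1}\sum_{t<T}\Theta_t=\phi_T(\mathcal W)\Theta+\Xi$, where
$$\Xi=\sum_{t=0}^{T-2}\Big(\frac1T\sum_{u=0}^{T-2-t}M^u\Big)\xi_t.$$
Each bracket has norm at most 1. After multiplication by $\mathcal W-I=2(M-I)$, it telescopes and has norm at most $4/T$. The two bounds follow by orthogonality.

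Since $\mathcal W$ is unitary, $\|M\Theta_t\|_F^2+\|\Delta_t\|_F^2=\|\Theta_t\|_F^2$. Summing over $t$ gives $\sum_{t<T}\mathbb E\|\Delta_t\|_F^2\le3r$, and hence $\sum_{t<T}\mathbb E\|\Delta_t+\xi_t\|_F^2\le4r$. The $4nrT$ transmitted integers therefore have average second moment at most $m$. An integer $k$ has a prefix code of length $O(\log(2+k^2))$, so Jensen's inequality gives the bound on the bits. ∎

### S3.2 Proof of Proposition 7

Let $B$ be the expected number of bits. Replacing $\delta$ by $\delta/8$, we may assume $\mathbb E\operatorname{tr}(\Pi\Sigma)\ge8\delta r$. Since $\operatorname{tr}(\Pi\Sigma)\le r$, this trace is at least $4\delta r$ with probability at least $4\delta$.

Take an orthonormal basis of the range of $\Pi$, completed by zero vectors to $r$ columns. Keep the first $4n$ coordinates, view the columns as elements of $\mathbb C^{2n}$, and divide by $\sqrt2$. The resulting matrix $\Theta$ satisfies $\Theta^*\Theta\preceq\Theta^*\Theta+\overline{\Theta^*\Theta}\preceq I$. Deleting coordinates loses at most 3 in the trace. For $A$ large we therefore have

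$$\|\Theta\|\le1,\qquad\mathbb P\big(\operatorname{tr}(\Theta^*\Sigma\Theta)\ge\delta r\big)\ge\delta.\tag{S9}$$

**Choice of constants.** Let $C_1nrT\log m$ bound the expected cost of two applications of Lemma S2. Choose an integer $m=m(\delta)$ so large that $\epsilon=(600/(\delta m))^{1/2}$ satisfies

$$\epsilon^2\le\frac{\delta^2}{2048},\qquad\frac{\delta^3}{4096\,C_\star\epsilon}\ge C_1\log m+3.\tag{S10}$$

Set $\gamma=2^{-m}\min\{\sqrt{\delta/8},\,64\epsilon/C_\star\}$ and $T_0=\lfloor\gamma K\rfloor$. For $A$ large, $T_0\ge\gamma K/2\ge1$ and $r\le n$.

**Choice of a scale.** By (S8), for $|w|=1$ and $s=|1-w|$,
$$T^2s^2|\phi_T(w)|^4\le\min\{(Ts)^2,\,256/(Ts)^2\}.$$
The sum of the right-hand side over $T\in\{T_0,2T_0,\dots,2^{m-1}T_0\}$ is at most $2\cdot16\cdot4/3<43$. Hence there is a deterministic $T$ in this set such that
$$\mathbb E\|(\mathcal W-I)\phi_T(\mathcal W)^2\Theta\|_F^2\le\frac{43r}{mT^2}.$$

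Apply Lemma S2 twice with this $T$. The second application is allowed because the first output has expected squared norm at most $r+r/m$. We obtain a public matrix $\Theta'=\phi_T(\mathcal W)^2\Theta+\Xi$. By orthogonality,

$$\mathbb E\|\Xi\|_F^2\le\frac{2r}m,\qquad\mathbb E\|(\mathcal W-I)\Theta'\|_F^2\le\frac{75r}{mT^2}.\tag{S11}$$

**Certification.** Let $X'$ and $Y'$ be the upper and lower blocks of $\Theta'$. Put $e_1=\|V_1X'-Y'\|_F$ and $e_2=\|V_2Y'-X'\|_F$, so that $e_1^2+e_2^2=\|(\mathcal W-I)\Theta'\|_F^2$. Let $r'=\lceil\delta r/16\rceil$ and
$$B'=\frac4\delta\big(B+(C_1\log m+2)nrT\big).$$
The extended protocol aborts in each of the following cases.

1. It would need more than $B'$ bits in total.
2. Some $e_i$ exceeds $\epsilon\sqrt r/T$. Each group reports this with one bit.
3. The matrix $X'$ has fewer than $r'$ singular values of size at least $\sqrt\delta/8$.

Otherwise it outputs the matrix $X$ of the $r'$ leading left singular vectors of $X'$. Then $X=X'Z$ with $\|Z\|\le8/\sqrt\delta$. Moreover,
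$$(W-I)X'=V_2(V_1X'-Y')+(V_2Y'-X').$$
Every output therefore satisfies
$$\|(W-I)X\|_F^2\le\frac{256\epsilon^2r}{\delta T^2}\le r'\eta^2,\qquad\eta:=\frac{64\epsilon}{\delta T}.$$

**Probability of not aborting.** Consider the run without the limit on the bits. By Markov's inequality and (S11), case 1 has probability at most $\delta/4$. Case 2 and the event $\|\Xi\|_F>\epsilon\sqrt r$ each have probability at most $\delta/8$. So, with probability at least $\delta/2$, none of these occurs and the event in (S9) holds. We show that case 3 is then excluded.

If $Ts\le1/2$, then $|\phi_T(w)|^4\ge(7/8)^4\ge1/2$. If $Ts>1/2$, then $(1+K^2s^2)^{-1}\le4T^2/K^2\le\delta/2$. Thus $\Sigma\preceq2|\phi_T(\mathcal W)^2|^2+(\delta/2)I$ on $\mathbb C^{2n}$, which gives
$$\|\phi_T(\mathcal W)^2\Theta\|_F^2\ge\delta r/4.$$
This matrix has $r$ singular values, all at most 1. At least $\delta r/8$ of them are therefore at least $\sqrt{\delta/8}$.

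The matrix with blocks $X'$ and $V_1X'$ lies within Frobenius distance $e_1+\|\Xi\|_F\le2\epsilon\sqrt r$ of $\phi_T(\mathcal W)^2\Theta$. Its singular values are $\sqrt2$ times those of $X'$. By Mirsky's inequality, the two ordered vectors of singular values are within Euclidean distance $2\epsilon\sqrt r$. Hence at most $128\epsilon^2r/\delta\le\delta r/16$ of the large singular values fall below $\sqrt{\delta/32}$. This excludes case 3.

**Conclusion.** The definition of $\gamma$ gives $\eta\ge C_\star/(\delta K)$, so $r'\le r\le n\eta/C_\star$. For $A$ large we also have $\eta\le1/C_\star$, $\log(1/\eta)\le\log K\le r'$ and $e^{-r'}\le\delta/2$. Proposition 6 applies and yields
$$B'\ge\frac{nr'}{C_\star\eta}\ge\frac{\delta^2nrT}{1024\,C_\star\epsilon}.$$
By (S10), $B\ge nrT\ge\gamma nrK/2$. ∎

## S4 Proof of Theorems 1, 2 and 3

### S4.1 Technical lemma

**Lemma S3.** *There is a universal $C_0$ such that, if $K\ge1$ and $R\ge C_0$, then with probability at least $1/2$ the instance (3) is* regular, *meaning that*
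$$\operatorname{tr}\Sigma^{3/4}\le C_0R\qquad\text{and}\qquad\lambda_{\lceil R\rceil}(\Sigma)\ge1/2.$$

*Proof.* Each eigenvalue $e^{\mathrm it}$ of $W$ gives the eigenvalues $w=\pm e^{\mathrm it/2}$ of $\mathcal W$. Each of these gives a double eigenvalue $(1+K^2|1-w|^2)^{-1}$ of the real matrix $\Sigma$. The mean spectral measure of $\mathcal W$ is uniform on the circle, so
$$\mathbb E\operatorname{tr}\Sigma^{3/4}\le3+4n\int_{-\pi}^\pi\big(1+4K^2\sin^2(t/2)\big)^{-3/4}\frac{dt}{2\pi}=O(R).$$
By Markov's inequality, the first condition fails with probability at most $1/4$ when $C_0$ is large.

The number of eigenvalues of $W$ with $|t|\le2/K$ has mean $2R/\pi$. It is distributed as a sum of independent Bernoulli variables (Meckes, 2019, Chapter 4), so its variance is at most its mean. For $R$ large, it is at least $R/2$ with probability at least $3/4$. Each such eigenvalue gives two eigenvalues of $\Sigma$ that are at least $1/2$. ∎

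Since $\Sigma\preceq I$, a regular instance satisfies

$$R/2\le\operatorname{tr}\Sigma\le C_0R,\qquad\|\Sigma\|_F^2\ge R/4,\qquad(\operatorname{tr}\Sigma)^2\le4C_0^2R\|\Sigma\|_F^2.\tag{S12}$$

### S4.2 Proof of Theorem 3

Take $K=\min\{\sqrt{(\kappa-1)/6},\,n/r\}$, so that H1 holds and $r\le R$. On regular instances, $\sum_{j\le r}\lambda_j(\Sigma)\ge r/2$. Averaging over the instance gives $\mathbb E\operatorname{tr}(\Pi\Sigma)\ge\delta r/4$. If the constant $A$ in the theorem is large enough, the conditions of Lemma S3 hold, as do those of Proposition 7 with $\delta/4$. The cost is therefore at least a constant multiple of $nrK\asymp d\min\{r\sqrt\kappa,d\}$. ∎

### S4.3 Proof of Theorems 1 and 2

Let $B$ be the cost of the protocol. In both cases we prove the following claim.

**Claim.** *There exist $\delta,C>0$, depending only on $\beta$, such that the following holds when $K,R\ge C$. From $s\le C\max\{1,R/N\}$ independent runs, the master can compute a projection $\Pi$ of rank at most $r$, with $R\le r\le R/\delta$ and $\mathbb E\operatorname{tr}(\Pi\Sigma)\ge\delta r$.*

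Given the claim, let $A\ge1$ be the constant of Proposition 7 for this $\delta$, and take
$$K=\min\big\{\sqrt{(\kappa-1)/6},\ n/(A\log n)\big\}.$$
Then H1 holds and $r\ge R\ge A\log n\ge A\log K$. Since $\kappa_0\le\kappa\le(d/\log d)^2$, we have $K\asymp\sqrt\kappa$, and both $K$ and $R$ are as large as required when $\kappa_0$ is large. Proposition 7 gives $sB\ge cnRK=cn^2$. Hence $B\ge(c/C)\,n\min\{n,NK\}$, which proves both theorems.

**Proof of the claim under (2).** Put
$$a=\frac{1-\beta^2}4,\qquad s=\Big\lceil\frac{4C_0^2R}{aN}\Big\rceil,\qquad r=\Big\lceil\frac{256C_0^2R}{a^2}\Big\rceil.$$
We have $r\le d$ for $K$ large. Let $\bar\Sigma$ be the average of the $s$ outputs, and let $\Pi$ project onto its $r$ leading eigenvectors.

Fix a regular instance. By (2), (S12) and $v(\Sigma)\le2(\operatorname{tr}\Sigma)^2$,
$$\mathbb E\|\bar\Sigma-\Sigma\|_F^2\le(\beta^2+2a)\|\Sigma\|_F^2=(1-2a)\|\Sigma\|_F^2.$$
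By Markov's inequality, $\|\bar\Sigma-\Sigma\|_F^2\le(1-a)\|\Sigma\|_F^2$ with probability at least $a$. On this event, $\|\bar\Sigma\|_F\le2\|\Sigma\|_F$.

Let $(\bar\lambda_j,u_j)$ be the ordered eigenpairs of $\bar\Sigma$, and put $\sigma_j=u_j^\top\Sigma u_j\in[0,1]$. On the same event, expanding the square gives
$$a\|\Sigma\|_F^2\le\sum_j(2\bar\lambda_j\sigma_j-\bar\lambda_j^2).$$
For $j\le r$, the summand is at most $\sigma_j^2\le\sigma_j$. For $j>r$, we have $\bar\lambda_j\le2\|\Sigma\|_F/\sqrt r$. By (S12), these latter terms sum to at most
$$4\|\Sigma\|_F\operatorname{tr}\Sigma/\sqrt r\le a\|\Sigma\|_F^2/2.$$
Thus $\operatorname{tr}(\Pi\Sigma)\ge a\|\Sigma\|_F^2/2\ge aR/8$. Averaging over the seed and the instance gives $\mathbb E\operatorname{tr}(\Pi\Sigma)\ge a^2R/16$, which proves the claim.

**Proof of the claim under (4).** From each run, keep a uniformly random subset of $N_1=\min\{N,\lceil R\rceil\}$ draws. Restricting a coupling to this subset shows that (4) holds with $N_1$ in place of $N$. Perform $s=\lceil R/N_1\rceil$ runs. This gives $r=sN_1\in[R,3R]$ vectors $\hat\theta_1,\dots,\hat\theta_r$. Let $\Pi$ project onto their span.

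Fix a regular instance. Couple each run optimally with $\pi^{\otimes N_1}$, independently across runs. This yields independent exact draws $\theta_1,\dots,\theta_r$.

In the Wasserstein case, we use $\|\Pi\theta_j\|^2\ge\|\theta_j\|^2-\|\theta_j-\hat\theta_j\|^2$. In the total variation case, $\hat\theta_j=\theta_j$ with probability at least $1-\beta$, and $\operatorname{Var}\|\theta_j\|^2\le2\operatorname{tr}\Sigma$. Hence $\mathbb E\|\Pi\theta_j\|^2\ge(1-\beta)\operatorname{tr}\Sigma-\sqrt{2\operatorname{tr}\Sigma}$. In either case, for $R$ large,

$$\mathbb E\sum_{j\le r}\|\Pi\theta_j\|^2\ge\frac{1-\beta}2\,r\operatorname{tr}\Sigma\ge\frac{1-\beta}4R^2.\tag{S13}$$

Put $g_j=\Sigma^{-1/8}\theta_j\sim\mathrm N(0,\Sigma^{3/4})$ and $S=\sum_jg_jg_j^\top$. The sum in (S13) equals $\operatorname{tr}(\Sigma^{1/8}\Pi\Sigma^{1/8}S)$. By regularity,
$$\mathbb E\|S\|_F^2=r^2\operatorname{tr}\Sigma^{3/2}+r\,v(\Sigma^{3/4})=O(R^3).$$
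Also,
$$\|\Sigma^{1/8}\Pi\Sigma^{1/8}\|_F^2\le\operatorname{tr}(\Pi\Sigma^{1/2})\le\sqrt{r\operatorname{tr}(\Pi\Sigma)}.$$
The Cauchy–Schwarz and Jensen inequalities turn (S13) into
$$(1-\beta)^2R^4\le O(R^3)\sqrt{R\,\mathbb E\operatorname{tr}(\Pi\Sigma)}.$$
Thus $\mathbb E\operatorname{tr}(\Pi\Sigma)=\Omega((1-\beta)^4R)$ on every regular instance. Averaging over the instance proves the claim. ∎

## S5 Proof of Proposition 4

We may assume $\kappa\ge2$. Let $H=\sum_iH_i$, $\epsilon\in(0,1)$ and $\ell=\log(2bd\kappa/\epsilon)$. Given a public vector $g$, the master can compute $\hat\theta$ with

$$\|\hat\theta-H^{-1/2}g\|\le\epsilon\|g\|\tag{S14}$$

in either of two ways.

**Sending the matrices.** Each worker sends $H_i$ with $O(\ell)$ bits per entry. The master obtains a symmetric $\hat H$ with $\|\hat H-H\|\le\epsilon/2$. The formula $H^{-1/2}=\pi^{-1}\int_0^\infty(H+tI)^{-1}t^{-1/2}dt$ and the bound $H,\hat H\succeq I/2$ give $\|\hat H^{-1/2}-H^{-1/2}\|\le\epsilon$. This serves any number of vectors $g$ for $O(d^2\ell)$ bits per worker.

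**Chebyshev iteration.** The function $x^{-1/2}$ is analytic and bounded by $\sqrt2$ inside the ellipse with foci $1$ and $\kappa$ that passes through $1/2$. Its $j$-th Chebyshev coefficient on $[1,\kappa]$ is therefore $O(e^{-cj/\sqrt\kappa})$ for a universal $c>0$. Truncation at degree $k=O(\sqrt\kappa\,\ell)$ has uniform error at most $\epsilon/2$.

Apply the three-term recurrence to $g/\|g\|$, with each worker sending its rounded product $H_iu$ at every step. A rounding error propagates through Chebyshev polynomials of the second kind, so it is amplified by at most $k+1$. Thus $O(\ell)$ bits per coordinate suffice for (S14). Each vector $g$ costs $O(d\sqrt\kappa\,\ell^2)$ bits per worker.

**Accuracy.** Use the cheaper method with independent standard Gaussian vectors $g$, and take $\epsilon=(\beta/(100Nd\kappa))^2$.

For (4), output $N$ independent copies of $\hat\theta+\sqrt\epsilon\,g'$, where $g'$ is a fresh standard Gaussian vector. Each copy is within $W_2$ distance $2\sqrt{\epsilon d}\le\beta\sqrt{\operatorname{tr}\Sigma}$ of $\pi$. By (S14), its law is within total variation distance $\sqrt{\epsilon d}$ of $\mathrm N(0,\Sigma+\epsilon I)$. By Pinsker's inequality, the latter is within $\epsilon\kappa\sqrt d$ of $\pi$. The sum of these errors over the $N$ copies is at most $\beta$.

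For (2), output the empirical second moment of $2N$ copies of $\hat\theta$. By (S14), it is within $6\epsilon d$, in root mean square Frobenius norm, of the empirical second moment of $2N$ exact draws. The latter is unbiased and has total variance $v(\Sigma)/(2N)$. Since $\sqrt{v(\Sigma)}\ge\|\Sigma\|_F\ge1/\kappa$, both inequalities in (2) follow. ∎
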